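# Faster algorithms for the robust mean absolute deviation problem on networks with linear vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh, Berman and Leal [3] studied the minmax regret mean absolute deviation location problem on a network with $n$ nodes and $m$ edges, whose nonnegative node weights are linear functions of one uncertain parameter. Up to logarithmic factors, their running times are $m^2n^3$ for general networks, $n^4$ for trees and $n^3$ for paths. We solve the problem exactly in $O(\kappa n^2\log^2 n)$ deterministic time, or $O(\kappa n^2\log^* n\log n)$ expected time, where $\kappa=m-n+2$. Up to logarithmic factors, this is at most $mn^2$ for general networks and $n^2$ for trees and paths. As in the earlier work, algebraic operations of bounded degree have unit cost. We also show that the optimal value, as a function of the parameter, can have $\Omega(\kappa n^2)$ pieces. Our bounds are therefore optimal up to logarithmic factors among algorithms that construct this function explicitly.

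**Key words:** minmax regret, robust location, equity, parametric search, network algorithms.

# 1 Introduction

A facility often has to be located before the demand for it is known. The minmax regret approach evaluates a location by its largest loss, over all possible data, relative to the best location for those data. Surveys can be found in [1, 12], and the median problem on networks is treated in [2]. In the model considered here, all demands are driven by one parameter, such as time, and depend on it linearly. This model has also been used for evacuation problems [10].

The objective is the mean absolute deviation of the distances from the customers to the facility, an equity criterion studied for fixed weights in [5, 15]. Lopez-de-los-Mozos, Puerto and Rodriguez-Chia [13] gave a polynomial algorithm for its minmax regret version with linear weights. Averbakh, Berman and Leal [3] refined that algorithm and its analysis. To our knowledge, their bounds (Theorems 2 and 3 of [3]) are the best available. The table compares them with ours; $n$ and $m$ are the numbers of nodes and edges.

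| Network | Bound in [3] | New, deterministic | New, expected |
|---|---|---|---|
| General | $O(m^2n^3(\log^*n)^2\log n)$ | $O(mn^2\log^2n)$ | $O(mn^2\log^*n\log n)$ |
| Tree | $O(n^4(\log^*n)^2\log n)$ | $O(n^2\log^2n)$ | $O(n^2\log^*n\log n)$ |
| Path | $O(n^3(\log^*n)^2\log n)$ | $O(n^2\log^2n)$ | $O(n^2\log^*n\log n)$ |

The gains are factors of roughly $mn$, $n^2$ and $n$. All three rows follow from one result, in which $m$ is replaced by $m-n+2$. The randomized algorithm always returns an optimal solution.

The algorithms of [3, 13] and ours start by constructing the optimal value as a function of the parameter. We prove that no algorithm which does this can beat our worst-case bounds by more than logarithmic factors. This holds for paths and for every order of magnitude of $m-n+2$.

# 2 Notation and the problem

Let $N$ be a connected simple undirected network with nodes $v_1,\dots,v_n$, $n\ge2$, and $m$ edges of positive length. We also write $N$ for its set of points. Our notation is close to that of [3]:

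- $\kappa=m-n+2$, so that $\kappa=1$ for a tree and $\kappa\le m$ always;
- $d(x,y)$ is the shortest-path distance, and $d_i(x)=d(v_i,x)$;
- $w_i(t)=\alpha_it+\beta_i\ge0$ is the weight of $v_i$ for $t\in[t^-,t^+]$, and $W(t)=\sum_iw_i(t)>0$;
- $M(x,t)=\sum_iw_i(t)d_i(x)/W(t)$ is the mean distance;
- $F(x,t)=\sum_iw_i(t)|d_i(x)-M(x,t)|/W(t)$ is the mean absolute deviation;
- $F^*(t)=\min_{x\in N}F(x,t)$, which is a continuous function of $t$;
- $[i:j]=\{i,\dots,j\}$ and $y_+=\max\{y,0\}$.

Problem **MMR-MAD** asks for a point of $N$ minimizing the maximum regret
$$R(x)=\max_{t\in[t^-,t^+]}\bigl(F(x,t)-F^*(t)\bigr).$$

On an edge, each $d_i$ is concave, has slopes $\pm1$, and has at most one interior breakpoint. These breakpoints cut the edges into closed segments called *primary regions*. We identify a primary region with a real interval, on which every $d_i$ is affine.

We use the real RAM in which the real roots of a polynomial of bounded degree can be found in constant time. This is the usual model for the envelope computations on which [3, 13] rely. We need the following standard facts.

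- A problem over the reals described by a first-order formula of constant size and degree can be solved in constant time, by quantifier elimination and the computation of sample points [4].
- Let $\lambda_s(g)$ be the maximum length of a Davenport–Schinzel sequence of order $s$ on $g$ symbols. Consider $g$ continuous algebraic functions of bounded degree, each defined on an interval. Suppose that any two either meet at most $s$ times or coincide on their common domain. Then their lower (or upper) envelope has $O(\lambda_{s+2}(g))$ pieces and can be computed in $O(\lambda_{s+2}(g)\log g)$ time [17].
- For fixed $s$, $\lambda_s(g)=O(g\log^*g)$, where $\log^*$ is the iterated logarithm [18].

A *quadratic* means a polynomial $q(t)$ of degree at most two. Its coefficient of $t^2$, possibly zero, is denoted by $\mathrm{lc}(q)$.

# 3 A sketch of the earlier approach and the new ideas

The method of [3, 13] first computes $F^*$ as a lower envelope. For each primary region $J$, it then subdivides $J\times[t^-,t^+]$ so that the regret has a single analytic expression in each part. Every breakpoint of $F^*$ is inserted into every subdivision. On a general network this pairs up to about $mn^2$ breakpoints with up to about $mn$ regions, which accounts for the bound $m^2n^3$.

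We avoid this pairing. After a change of parameter, $F$ is, on each primary region, the maximum of a family of polynomials that are affine in $x$ and quadratic in $t$. There are $O(\kappa n^2)$ such polynomials in total (Section 4). Each lies below $F$ for all values of $t$, so we need not know where it attains the maximum. Thus $F^*$ is needed only to answer one type of query: given a quadratic $q$, maximize $q-F^*$.

In Section 5 we preprocess $F^*$ once so that each query takes $O(\log n)$ time. In Section 6 we use these queries, together with the convexity of $R$ on a primary region, to minimize $R$. Section 7 contains the lower bound.

# 4 Obtaining $F^*(t)$

This section builds on Improvements 1 and 2 of [3], which represent $F^*$ as the envelope of $O(n^2)$ functions on a tree and $O(mn^2)$ functions on a general network. We refine the count in terms of $\kappa$ and derive the polynomial representation needed later.

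## 4.1 A change of parameter

The following substitution is familiar from fractional programming [6].

**Observation 1.** We may assume that $[t^-,t^+]=[0,1]$ and $W\equiv1$.

**Proof.** For $\eta\in[0,1]$, let $t=(1-\eta)t^-+\eta t^+$ and $s=\eta W(t^+)/W(t)$. Then $s$ ranges over $[0,1]$, and
$$\frac{w_i(t)}{W(t)}=(1-s)\frac{w_i(t^-)}{W(t^-)}+s\frac{w_i(t^+)}{W(t^+)}.$$
The functions $M$ and $F$ depend on the weights only through these ratios. Using the ratios as weights and $s$ as the parameter therefore leaves $R$ unchanged. $\square$

We make this assumption through the end of Section 6. Now $M(x,t)$ is affine in $t$.

## 4.2 Cells and their polynomials

Let $J$ be a primary region. The lines $y=d_i(x)$ divide the strip $J\times\mathbb R$ into closed two-dimensional *cells*. Let $\mathcal C_J$ be the set of these cells. Unlike the cells in [3, 13], they lie in the location–distance plane and do not depend on the weights.

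For a cell $C$, let $S_C$ be the set of indices whose lines pass above its interior, and put
$$Q_C(x,t)=2\sum_{i\in S_C}w_i(t)\bigl(d_i(x)-M(x,t)\bigr).$$
This polynomial is affine in $x$ and quadratic in $t$.

**Lemma 1.** For $x\in J$ and $t\in[0,1]$, we have $F(x,t)=\max_{C\in\mathcal C_J}Q_C(x,t)$. Every cell containing $(x,M(x,t))$ attains the maximum.

**Proof.** Since $\sum_iw_i(d_i-M)=0$, we have $F=2\sum_iw_i(d_i-M)_+\ge Q_C$. If $(x,M)\in C$, then $d_i\ge M$ for $i\in S_C$ and $d_i\le M$ otherwise, so equality holds. $\square$

**Lemma 2.** There are $O(\kappa n)$ primary regions and $O(\kappa n^2)$ cells in total. All cells and their polynomials can be computed in $O(\kappa n^2\log n)$ time.

**Proof.** The function $d_i$ is affine on each of the $n-1$ edges of a shortest-path tree rooted at $v_i$. Hence there are at most $m+n(m-n+1)=O(\kappa n)$ primary regions.

Fix $i\ne j$, and let $Z$ be the set of interior points of primary regions at which $d_i-d_j$ changes sign. We claim that $|Z|\le\kappa$.

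The set $U_i=\{x:d_i(x)<d_j(x)\}$ is connected. Indeed, if $x\in U_i$ and $y$ lies on a shortest path from $x$ to $v_i$, then
$$d_i(y)=d_i(x)-d(x,y)<d_j(x)-d(x,y)\le d_j(y).$$
Likewise, $U_j=\{x:d_j(x)<d_i(x)\}$ is connected. Both sets avoid $Z$, and each point of $Z$ has $U_i$ on one side and $U_j$ on the other. If $Z\neq\emptyset$, cut the network at all points of $Z$ but one. It remains connected, since the two sides of each cut are joined through $U_i$, the uncut point, and $U_j$. Each of the $c=|Z|-1$ cuts adds two nodes and one edge. Thus $m+c\ge n+2c-1$, which proves the claim.

The number of cells of a region is at most $n+1$ plus the number of pairs of lines crossing over its interior. The total is therefore $O(\kappa n)(n+1)+\kappa\binom n2=O(\kappa n^2)$.

All distances and primary regions can be found in $O(mn\log n)=O(\kappa n^2\log n)$ time. For a region $J=[0,l]$, sort the distinct rising lines $y=a_k+x$ and the distinct falling lines $y=b_h-x$ by decreasing intercept. Pad each list with $+\infty$ at index zero and $-\infty$ at the end. Every cell has the form
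$$0\le x\le l,\qquad a_{k+1}\le y-x\le a_k,\qquad b_{h+1}\le y+x\le b_h. \tag{1}$$
This set has nonempty interior exactly when $b_{h+1}-a_k<2l$ and $b_h>a_{k+1}$. For each $k$, the admissible values of $h$ form an interval, which is found by binary search.

The set $S_C$ corresponds to the first $k$ rising lines and the first $h$ falling lines. Prefix sums of the polynomials $w_i(t)$ and $w_i(t)d_i(x)$ therefore give $Q_C$ in constant time. So a region is processed in $O(n\log n+|\mathcal C_J|)$ time. $\square$

## 4.3 The pieces of $F^*(t)$

An *arc* is a function on a closed interval of positive length that is the quotient of a quadratic by an affine function with no zero on that interval. Two arcs meet at most three times unless they coincide on their common domain. If $[0,1]$ is subdivided into intervals on each of which $F^*$ is an arc, we call these intervals *pieces* of $F^*$.

**Lemma 3.** A representation of $F^*$ with $K=O(\lambda_5(\kappa n^2))$ pieces can be computed in $O(\lambda_5(\kappa n^2)\log n)$ time.

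**Proof.** Fix a cell $C$ and substitute $y=M(x,t)$ in (1). This gives at most six inequalities $A(t)x\le B(t)$ with $A$ and $B$ affine. For fixed $t$ they define a compact, possibly empty, interval, on which $F=Q_C$ is affine in $x$. Hence $F^*(t)$ is attained at an endpoint of such an interval for some cell. That endpoint equals $B(t)/A(t)$ for one of the inequalities with $A(t)\ne0$.

For each cell and each of its inequalities, consider those $t\in[0,1]$ for which $A(t)\ne0$ and $x=B(t)/A(t)$ satisfies all inequalities of the cell. They form $O(1)$ intervals and isolated points. On this set, $F(B(t)/A(t),t)$ is a quadratic divided by an affine function. This is clear if $x$ is the constant $0$ or $l$. Otherwise the tight inequality says that $M(x,t)=d_j(x)$ for a fixed $j$, and we substitute $x=B(t)/A(t)$ in
$$F(x,t)=2\sum_{i\in S_C}w_i(t)\bigl(d_i(x)-d_j(x)\bigr).$$

These functions are bounded, so a zero of the denominator at an end of an interval cancels. Closing the intervals and dropping the isolated points gives $O(\kappa n^2)$ arcs. By continuity, none goes below $F^*$. Their lower envelope equals $F^*$ outside a finite set, and hence everywhere, again by continuity. The envelope bound with $s=3$ completes the proof. $\square$

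# 5 Queries with quadratic functions

Let $I_1,\dots,I_K$ be the pieces of $F^*$ from left to right. Those other than $I_1$ and $I_K$ are called *inner*. Note that $\log K=O(\log n)$. We want to evaluate
$$\Phi(q)=\max_{t\in[0,1]}\bigl(q(t)-F^*(t)\bigr)$$
for a given quadratic $q$.

This is an extreme-point query for the space curve $(t,t^2,F^*(t))$. For polyhedra, logarithmic query time is classical [9]. We give a direct construction for our curve. Its preprocessing resembles the computation of the medial axis of a convex polygon by successive deletion of sides [16].

## 5.1 Preprocessing

Let $I$ be a piece contained in a set $X\subseteq[0,1]$. A quadratic $\pi$ *supports $I$ over $X$* if $\pi\le F^*$ on $X$ and $\pi(\tau)=F^*(\tau)$ at some *contact point* $\tau\in I$. Subtracting a nonnegative multiple of $(t-\tau)^2$ preserves this property. Thus $\mathrm{lc}(\pi)$ can be lowered at will.

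**Lemma 4.** In $O(K\log n)$ time one can compute, for every inner piece $I_k$, a support $\pi_k$ of $I_k$ over $[0,1]$ for which $\theta_k=\mathrm{lc}(\pi_k)$ is as large as possible, together with a contact point $\tau_k$.

**Proof.** We maintain an ordered list of pieces, initially containing all of them. The pieces $I_1$ and $I_K$ are never deleted. The *window* of a listed inner piece $I$ is the union of $I$, its two predecessors and its two successors in the list, as far as these exist. The *key* of $I$ is the largest value of $\mathrm{lc}(\pi)$ among the supports $\pi$ of $I$ over its window.

We first check that the key exists. The function $F^*$ is bounded, and it is smooth near an interior point $\tau$ of $I$. Its tangent at $\tau$, minus a large multiple of $(t-\tau)^2$, is therefore a support.

Write any support, with its contact point $\tau$, as $F^*(\tau)+\sigma(t-\tau)+a(t-\tau)^2$. Fix points $t'<\min I$ and $t''>\max I$ in the window. The inequalities at these two points bound both $-\sigma+a(\tau-t')$ and $\sigma+a(t''-\tau)$ from above, uniformly in $\tau\in I$. Adding the two bounds shows that $a$ is bounded above. Once a lower bound on $a$ is imposed, they also bound $\sigma$, and the feasible triples $(\tau,\sigma,a)$ form a compact set. So the maximum is attained. A window has at most five pieces, so an optimal triple can be found in constant time.

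The algorithm repeatedly takes the inner piece with the smallest key, outputs its support and contact point, and deletes it. At most four windows change, and their keys are recomputed. With a priority queue, the total time is $O(K\log n)$.

For correctness, let $\theta$ be the key of the most recently deleted piece, initially $-\infty$. We maintain two invariants:

(a) every current key is at least $\theta$;

(b) if $\mathrm{lc}(\pi)\ge\theta$ and $\pi\le F^*$ on all listed pieces, then $\pi\le F^*$ on $[0,1]$.

Both hold initially. Let $P_1,\dots,P_h$ be the current list, and let $I$ be the inner piece with the smallest key $a\ge\theta$. Each inner $P_j$ has a support $\rho_j$ over its window with $\mathrm{lc}(\rho_j)=a$ and some contact point $s_j$. For $I$ itself, take the computed support.

We show by downward induction on $j$ that $\rho_j\le F^*$ on all listed pieces to the right of $P_j$. If $j+2\ge h$, these pieces lie in the window. Otherwise $P_{j+2}$ is inner. The function $\rho_j-\rho_{j+2}$ is then affine, nonnegative at $s_j$, and nonpositive at $s_{j+2}$. Also $s_j<s_{j+2}$, because $P_{j+1}$ has positive length. Thus $\rho_j\le\rho_{j+2}$ to the right of $s_{j+2}$. The induction hypothesis now covers $P_{j+3},\dots,P_h$, and the window covers $P_{j+1}$ and $P_{j+2}$.

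The argument for pieces to the left is symmetric. By (b), every $\rho_j$ is a support over $[0,1]$. In particular, so is the output for $I$. Its coefficient is maximal because a support over $[0,1]$ is also a support over the window. The remaining $\rho_j$ show that (a) holds after the deletion, with $\theta=a$.

To restore (b), let $\mathrm{lc}(\pi)\ge a$, and let $\pi\le F^*$ on all listed pieces other than $I$. Suppose that $\pi>F^*$ somewhere on $I$. For small $\delta>0$, the maximum of $\pi+\delta t^2-F^*$ over the window of $I$ is attained on $I$. Subtracting this maximum from $\pi+\delta t^2$ gives a support of $I$ over its window with coefficient greater than $a$, a contradiction. So $\pi\le F^*$ on $I$ as well, and the previous instance of (b) applies. $\square$

## 5.2 Answering a query

**Lemma 5.** After $O(K\log n)$ preprocessing time, one can find for any quadratic $q$, in $O(\log n)$ time, at most four pieces whose union contains a maximizer of $q-F^*$. The search accesses $q$ only through sign tests on affine functions of its coefficients. In particular, $\Phi(q)$ and a maximizer can be computed in $O(\log n)$ time.

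**Proof.** Assume $K\ge3$, since otherwise there is nothing to do. Build a balanced binary tree whose leaves are the inner pieces in order. Each tree vertex represents a *block*, the union of the pieces below it. It stores an index $k$ with the largest $\theta_k$ among these pieces. The block is *active* for $q$ if $\theta_k\ge\mathrm{lc}(q)$.

Let $t^*$ be the largest maximizer of $q-F^*$. The quadratic $q-\Phi(q)$ supports, over $[0,1]$, every piece containing $t^*$. Hence every block containing $t^*$ is active.

For an active block with stored index $k$, the function $q-\pi_k$ is concave. So for all $t\in[0,1]$,
$$q(t)-F^*(t)\le q(t)-\pi_k(t)\le q(\tau_k)-F^*(\tau_k)+\bigl(q'(\tau_k)-\pi_k'(\tau_k)\bigr)(t-\tau_k).$$
If $q'(\tau_k)\ge\pi_k'(\tau_k)$, this gives $t^*\ge\tau_k$, and we say that the block *points right*. Otherwise it gives $t^*\le\tau_k$, and the block *points left*.

The search starts with the root and keeps at most two blocks. In each step, it replaces every kept block that is not a leaf by its children and discards the inactive blocks. Of the remaining blocks, it keeps the rightmost one pointing right and the leftmost one pointing left, if they exist.

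Suppose that $t^*$ lies in a kept block before a step. After the replacement it lies in an active block $B$. Assume that $B$ points right; the other case is symmetric. If $B$ is not kept, then a kept block $B'$ to its right also points right. With $k$ the index stored at $B'$, we get
$$t^*\ge\tau_k\ge\min B'\ge\max B\ge t^*,$$
so $t^*\in B'$. Thus $t^*$ still lies in a kept block.

After $O(\log n)$ steps all kept blocks are leaves. We return them together with $I_1$ and $I_K$. Maximizing $q-F^*$ over one piece takes constant time. $\square$

# 6 Solving MMR-MAD

Fix a primary region $J$. For a cell $C\in\mathcal C_J$ and a nonempty family $\mathcal G\subseteq\mathcal C_J$, define
$$\varphi_C(x)=\Phi\bigl(Q_C(x,\cdot)\bigr),\qquad R_{\mathcal G}(x)=\max_{C\in\mathcal G}\varphi_C(x).$$
These functions are maxima of affine functions of $x$, so they are convex. By Lemma 1, $R=R_{\mathcal C_J}$ on $J$.

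Let $\mathrm{opt}(\mathcal G)$ be the lexicographically smallest pair $(R_{\mathcal G}(x),x)$ with $x\in J$. It consists of the minimum value and the leftmost minimizer.

## 6.1 The deterministic algorithm

We use Megiddo's parametric search [14] with Cole's weighting technique [8].

**Lemma 6.** After the preprocessing of Section 5, $\mathrm{opt}(\mathcal G)$ can be computed in $O(|\mathcal G|\log^2n)$ time.

**Proof.** Let $g=|\mathcal G|$, so that $g=O(n^2)$, and let $x^*$ be the leftmost minimizer.

Given $x_0\in J$, we can find in $O(g\log n)$ time a cell $C\in\mathcal G$ and a value $t_0$ with $R_{\mathcal G}(x_0)=Q_C(x_0,t_0)-F^*(t_0)$, by Lemma 5. The affine function $Q_C(\cdot,t_0)-F^*(t_0)$ lies below $R_{\mathcal G}$ and touches it at $x_0$. If its slope is nonnegative, then $x^*\le x_0$. Otherwise $x^*\ge x_0$. We call this computation a *probe* at $x_0$.

Maintain an interval $[x',x'']$ containing $x^*$, initially $J$. Run the $g$ searches of Lemma 5 for the quadratics $Q_C(x,\cdot)$, leaving $x\in(x',x'')$ unspecified. Each test asks for the sign of an affine function of $x$. A search proceeds as long as this sign is constant on $(x',x'')$. Otherwise it waits at the root of that function, which lies in $(x',x'')$.

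When all unfinished searches are waiting, give weight $4^{-j}$ to each one that has completed $j$ tests. Find a weighted median of their roots in $O(g)$ time, probe there, and shrink the interval. Searches carrying at least half of the weight can now proceed. The total weight of unfinished searches therefore falls to at most $5/8$ of its previous value.

The initial weight is at most $g$, and an unfinished search has weight at least $4^{-O(\log n)}$. So all searches finish after $O(\log n)$ probes, in total time $O(g\log^2n)$.

On the final open interval, $R_{\mathcal G}$ is the upper envelope of at most $4g$ functions of the form
$$x\mapsto\max_{t\in I_k}\bigl(Q_C(x,t)-F^*(t)\bigr).$$
By continuity, this also holds at the endpoints. Each of these functions is continuous and is described by a formula of constant size, so it consists of $O(1)$ algebraic parts of bounded degree. We compute their envelope in $O(g\log^*n\log n)$ time and scan it for its leftmost minimum. $\square$

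## 6.2 The randomized algorithm

A logarithmic factor can be removed from this phase by Clarkson's sampling method [7]. The analysis follows Gärtner and Welzl [11].

**Lemma 7.** After the preprocessing of Section 5, $\mathrm{opt}(\mathcal C_J)$ can be computed in expected time $O(|\mathcal C_J|\log n+\log^3n)$.

**Proof.** Adding cells cannot decrease $\mathrm{opt}$. Moreover, every nonempty family $\mathcal G$ has a *basis*, that is, a subfamily of at most two cells with the same $\mathrm{opt}$. To see this, consider the sets
$$\{x\in J:(\varphi_C(x),x)<_{\rm lex}\mathrm{opt}(\mathcal G)\},\qquad C\in\mathcal G.$$
They are intervals, by convexity, and their intersection is empty. By Helly's theorem on the line, at most two of them already have empty intersection.

Let $p=1/\log_2n$, and start with $\mathcal G$ consisting of any one cell. In each round, form $\mathcal H$ by choosing each cell of $\mathcal C_J\setminus\mathcal G$ independently with probability $p$. Compute $(z,x)=\mathrm{opt}(\mathcal G\cup\mathcal H)$ by Lemma 6. Use Lemma 5 to find all *violators*, the cells with $\varphi_C(x)>z$. If there are none, then $(z,x)=\mathrm{opt}(\mathcal C_J)$. Otherwise add the violators to $\mathcal G$ and repeat.

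If there is a violator, then $(z,x)<_{\rm lex}\mathrm{opt}(\mathcal C_J)$. A fixed basis of $\mathcal C_J$ must then contain a violator, and this cell is not yet in $\mathcal G$. Hence there are at most three rounds.

Within a round, for $C\notin\mathcal G$, let $E_C$ be the event that
$$\mathrm{opt}(\mathcal G\cup\mathcal H\cup\{C\})\ne\mathrm{opt}\bigl(\mathcal G\cup(\mathcal H\setminus\{C\})\bigr).$$
It is independent of whether $C\in\mathcal H$. If $C\in\mathcal H$ and $E_C$ occurs, then $C$ belongs to every basis of $\mathcal G\cup\mathcal H$. Therefore $p\sum_C\Pr(E_C)\le2$. The event $E_C$ occurs for every violator $C$, so the expected number of violators is at most $2/p$.

Each call to Lemma 6 thus involves $O(|\mathcal C_J|/\log n+\log n)$ cells in expectation. Finding the violators takes $O(|\mathcal C_J|\log n)$ time per round. The bound follows. $\square$

To solve MMR-MAD, compute the cells and $F^*$, preprocess $F^*$ once, minimize $R$ on each primary region, and take the best result. By Lemmas 2–5, the steps before the minimization take $O(\lambda_5(\kappa n^2)\log n)$ time. There are $O(\kappa n)$ regions with $O(\kappa n^2)$ cells in total. The minimization therefore takes $O(\kappa n^2\log^2n)$ time by Lemma 6, or $O(\kappa n^2\log n)$ expected time by Lemma 7. This proves our main result.

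**Theorem 1.** In the model of Section 2, with $\kappa=m-n+2$, MMR-MAD can be solved exactly

a) by a deterministic algorithm in $O(\kappa n^2\log^2n)$ time;

b) by a Las Vegas algorithm in $O(\lambda_5(\kappa n^2)\log n)=O(\kappa n^2\log^*n\log n)$ expected time.

The bounds in the introduction follow from $\kappa\le m$, and from $\kappa=1$ for trees.

# 7 A lower bound on the number of pieces of $F^*(t)$

We construct instances in which $F^*$ oscillates $\Omega(\kappa n^2)$ times around a quadratic. The parameter ranges over an interval $[0,T]$ and $W$ is constant, so the substitution of Observation 1 only rescales $t$.

## 7.1 The common construction

For integers $\nu,k\ge2$, put $T=\nu k$, $D=2T$, and
$$\psi_k(\xi)=\max_{c\in[0:k-1]}(2c\xi-c^2)=\sum_{j=1}^{k-1}2\bigl(\xi-j+\tfrac12\bigr)_+ .$$
Note that $\psi_k(c)=c^2$ for $c\in[0:k-1]$.

Consider a network $N_0$ with constant nonnegative node weights $\omega_v$ and two distinguished nodes $v_L,v_R$. For $x\in N_0$, define $\mu(x)$ and $\xi(x)$ by
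$$d(v_L,x)=\mu(x)+\xi(x),\qquad d(v_R,x)=\mu(x)-\xi(x),$$
and put
$$G_0(x,t)=\sum_v\omega_v\,\bigl|d(v,x)-\mu(x)-D-t\bigr|.$$
We call $N_0$ a *$(\nu,k)$-core* if $d(v_L,v_R)>12T$ and there is an affine function $h(t)$ such that, for all $t\in[0,T]$:

(i) $G_0(x,t)\ge h(t)-\psi_k(\xi(x))$ whenever $|\xi(x)|\le D$;

(ii) for each $c\in[0:k-1]$, equality holds in (i) at some point with $\xi(x)=c$.

**Lemma 8.** By attaching a path at each of $v_L$ and $v_R$, with $\nu+4$ new nodes in total, and adding weights, a $(\nu,k)$-core can be turned into an instance in which $F^*$ requires at least $(2T-3)/4$ pieces.

**Proof.** The *depth* of a point on an attached path is its distance from the node of attachment. Weights placed at the same point are added together. On each of the two paths, place the *heavy* weights
$$\Lambda,\quad \Lambda(1-t/T),\quad \Lambda t/T\qquad\text{at depths}\qquad 0,\quad 2D,\quad 2D+2T,$$
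respectively, where $\Lambda$ will be large. All other weights, including those of the core, are called *light* and do not depend on $\Lambda$.

Let $A=\{k,2k,\dots,\nu k\}$. Let $g(u)$ be the piecewise linear interpolation of $u^2$ at the points of $A$, continued with slope $-4T$ on the left and $4T$ on the right. This function is convex, and its two extreme slopes sum to zero. Hence $g(u)=\sum_{a\in A}\gamma_a|u-a|+\text{const}$, where $\gamma_a>0$ is half the jump in slope at $a$. For $0\le y\le2T$, the function $g(u)-2yu$ attains its minimum on $A$, so
$$g(u)-2yu\ge\min_{a\in A}(a-y)^2-y^2. \tag{2}$$

On the path at $v_R$, place the light weight $\gamma_a$ at depth $D+a$ for each $a\in A$. On the same path, add the light weights $T-t$ at depth $0$ and $T+t$ at depth $2D$. The total weight $W$ does not depend on $t$.

Fix $t\in(0,T)$ and let $\Lambda\to\infty$. The heavy weights have mean depth $D+t$, so $M(x,t)\to\mu(x)+D+t$ uniformly on $N_0$. We split $WF=\sum_iw_i|d_i-M|$ into its heavy and light parts.

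*The heavy part.* Let $x\in N_0$. Use $|d_i-M|\ge M-d_i$ at depth zero and $|d_i-M|\ge d_i-M$ at the other two depths. The terms containing $M$ cancel, and the heavy part is at least $4\Lambda(D+t)$. Equality holds exactly when
$$\mu+|\xi|\le M\le\mu-|\xi|+2D.$$
At a fixed point with $|\xi|<D-t$, this condition holds for all large $\Lambda$.

The function $F(\cdot,t)$ converges uniformly to the mean absolute deviation $F_0$ of the heavy weights alone. By the same calculation, $F_0\ge D+t$ on $N_0$, with equality exactly when $|\xi|\le D-t$. On the attached paths, the two weights at depth zero already give $F_0\ge d(v_L,v_R)/4>D+t$. Thus the minimizers of $F(\cdot,t)$ lie in $N_0$ for large $\Lambda$, and all their limit points satisfy $|\xi|\le D-t$.

*The light part.* This part converges uniformly on $N_0$. Put $u=\xi+t$. A node at depth $z$ on the path at $v_R$ has limiting deviation $|z-D-u|$. If $|\xi|\le D-t$, then $|u|\le D$, and the weights $T-t$ and $T+t$ contribute $2TD-2tu$. The limit of the light part is then
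$$G_0(x,t)+g(u)-2tu+\gamma$$
for a constant $\gamma$.

Let $c$ attain the maximum defining $\psi_k(\xi)$. By (i), and by (2) with $y=t+c$,
$$\begin{aligned}G_0(x,t)+g(u)-2tu&\ge h(t)+g(u)-2(t+c)u+2ct+c^2\\&\ge h(t)-t^2+\min_{a\in A}(a-t-c)^2.\end{aligned}$$
If $t-\frac12$ is an integer, the last term is at least $\frac14$.

If instead $t$ is an integer, choose $c\in[0:k-1]$ with $t+c\in A$, and take the point given by (ii). At that point $|\xi|=c<D-t$ and $G_0+g(u)-2tu=h(t)-t^2$.

*Counting the pieces.* Put $\pi(t)=4\Lambda(D+t)+h(t)-t^2+\gamma$. We have shown that $WF^*(t)-\pi(t)$ has upper limit at most $0$ at the integers in $(0,T)$, and lower limit at least $\frac14$ at the midpoints between them. For large $\Lambda$, the function $WF^*-\pi-\frac18$ therefore alternates in sign at the $2T-3$ points $1,\frac32,2,\dots,T-1$.

On one piece, this function is a polynomial of degree at most three divided by a function of constant sign. So each piece contains at most four of these points. $\square$

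## 7.2 The case of a path

Let $k=\nu$, and let $N_0$ be the segment $[-7T,7T]$ with ends $v_L$ and $v_R$. Then $\xi(x)=x$ and $\mu=7T$. Place weight $1$ at $j-\frac12$ for each $j\in[1:k-1]$, and weight $k-1$ at $v_L$. For $|\xi|\le D$,
$$G_0=\sum_{j=1}^{k-1}\Bigl(7T+D+t-\bigl|\xi-j+\tfrac12\bigr|\Bigr)+(k-1)(D+t-\xi).$$
Since $|y|+y=2y_+$, this equals $h(t)-\psi_k(\xi)$ for an affine function $h$. Thus $N_0$ is a $(\nu,\nu)$-core. Lemma 8 gives a path with $\Theta(\nu)$ nodes on which $F^*$ requires $\Omega(\nu^2)$ pieces.

## 7.3 The case of a general network

**Lemma 9.** For $2\le r\le\nu$, there is a $(\nu,r^2\nu)$-core with $O(\nu)$ nodes and $\kappa=r^2+12r-6$.

**Proof.** Let $k=r^2\nu$. For $i,j\in[0:r-1]$, put $s_{ij}=\nu(ri+j)$ and
$$\Psi_{ij}(\xi)=\max_{c\in[s_{ij}:s_{ij}+\nu-1]}(2c\xi-c^2)=\psi_\nu(\xi-s_{ij})+2s_{ij}\xi-s_{ij}^2.$$
Then $\psi_k=\max_{i,j}\Psi_{ij}$. We will realize each $\Psi_{ij}$ on a separate edge.

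*Decomposing the functions.* Call a function of $(i,j,\xi)$ *separable* if it is a function of $i$, plus a function of $j$, plus a constant multiple of $\xi$. Let
$$\chi(y)=\max_{l\in[1-r:r-1]}(ly-Dl^2).$$
For $|\xi|\le D$ and an integer $l$ with $|l|<r$, we have $\chi(\xi+2Dl)=l\xi+Dl^2$.

Up to a separable function, $2s_{ij}\xi-s_{ij}^2$ equals $2\nu r\,i\xi+2\nu\,j\xi-2\nu^2r\,ij$. Put $\varepsilon=\nu^2r/D=1/(2r)$. Then, for $|\xi|\le D$, the function $\Psi_{ij}(\xi)$ differs by a separable function from
$$\psi_\nu(\xi-s_{ij})+(2\nu r-\varepsilon)\chi(\xi+2Di)+(2\nu+\varepsilon)\chi(\xi+2Dj)+\varepsilon\chi\bigl(\xi+2D(i-j)\bigr). \tag{3}$$

A *bridge function* is given by real numbers $a_i,b_j$ and by positive weights $\omega_z$ on a finite nonempty set of real numbers $z$. Its value is
$$\sum_z\omega_z\min\{a_i+\xi+z,\ b_j-\xi-z\}=\sum_z\omega_z\Bigl(\frac{a_i+b_j}2-\Bigl|\xi+z+\frac{a_i-b_j}2\Bigr|\Bigr).$$
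A convex piecewise linear function is an affine function plus a positive combination of absolute values, one for each breakpoint. So the negative of each of the four terms of (3) is, up to a separable function, a bridge function with $O(\nu)$ weights.

On $|\xi|\le D$, every separable function is a sum of two bridge functions with one weight each, at $z=0$. Indeed, taking all $b_j$ large gives $\omega(a_i+\xi)$ with arbitrary $a_i$. Taking all $a_i$ large gives $\omega'(b_j-\xi)$ with arbitrary $b_j$. The difference $\omega-\omega'$ is also arbitrary. Hence $-\Psi_{ij}(\xi)$ is exactly the sum of six bridge functions on $|\xi|\le D$.

*The network.* Let $H$ be large. In the distance estimates below, $O(1)$ denotes a quantity that stays bounded as $H\to\infty$.

Take nodes $v_L,v_R$ and $p_i,q_j$ for $i,j\in[0:r-1]$. Add all edges $v_Lp_i$ and $q_jv_R$ with length $H$, and all edges $p_iq_j$ with length $2H$. For each of the six bridge functions, add a new path of length $2H$, called a *bridge*. Join its left end to every $p_i$ by an edge of length $H+a_i$, and its right end to every $q_j$ by an edge of length $H+b_j$. For each $z$, put a node of weight $\omega_z$ on the bridge, at distance $H+z$ from its left end.

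All other weights are zero, and $\bar\omega$ denotes the total weight. The network has $O(\nu)$ nodes, $\kappa=r^2+6(2r-1)$, and $d(v_L,v_R)=4H>12T$.

*Verifying (i) and (ii).* On the edge $p_iq_j$ we have $\mu=2H$, and $H+\xi$ is the distance from $p_i$. If $|\xi|\le D$, the distance to the node $z$ of a bridge is
$$3H+\min\{a_i+\xi+z,\ b_j-\xi-z\},$$
since all routes except the two direct ones have length at least $5H-O(1)$. At these points, therefore,
$$G_0=h(t)-\Psi_{ij}(\xi),\qquad\text{where } h(t)=\bar\omega(H-D-t).$$
This proves (ii), and it proves (i) on the edges $p_iq_j$.

On the other edges at $p_i$, the distance to $v_L$ is at most $2H+O(1)$ and the distance to $v_R$ is at least $3H$. So $|\xi|>D$ there. The other edges at $q_j$ are symmetric.

On a bridge, $|\xi|\le D$ only within distance $O(1)$ of the midpoint, where $\mu=3H+O(1)$. From there, the weighted nodes of the same bridge are at distance $O(1)$, and those of the other bridges are at distance $4H+O(1)$. If the bridge has total weight $\omega>0$, then $G_0=(\bar\omega+2\omega)H+O(1)$. The right side of (i) is $\bar\omega H+O(1)$, so (i) holds for large $H$. $\square$

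Attaching the two paths of Lemma 8 does not change $\kappa$, and here $T=r^2\nu^2$. We have proved the following.

**Theorem 2.** a) For every $\nu\ge2$ there is an instance on a path with $n=\Theta(\nu)$ nodes in which $F^*$ requires $\Omega(n^2)$ pieces.

b) For all $2\le r\le\nu$ there is an instance with $n=\Theta(\nu)$ and $\kappa=\Theta(r^2)$ in which $F^*$ requires $\Omega(\kappa n^2)$ pieces.

In particular, $F^*$ can have $\Omega(n^4)$ pieces on a dense network.

# 8 Conclusion

We have shown that MMR-MAD can be solved in $O(\kappa n^2\log^2n)$ deterministic time, or $O(\kappa n^2\log^*n\log n)$ expected time, where $\kappa=m-n+2$. Compared with [3], this saves a factor of about $mn$ on general networks, $n^2$ on trees and $n$ on paths. The saving comes from preprocessing $F^*$ once instead of traversing it for every primary region.

By Theorem 2, the bound of Lemma 3 on the size of $F^*$ is tight up to a factor $O(\log^*n)$. Consequently, our expected running time is within a factor $O(\log^*n\log n)$ of the best possible for algorithms that list the pieces of $F^*$. This is not a lower bound for all algorithms. Whether MMR-MAD can be solved substantially faster without constructing $F^*$ remains open.

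# References

[1] H. Aissi, C. Bazgan, and D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research* 197 (2009), 427–438.

[2] I. Averbakh and O. Berman. Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* 12 (2000), 104–110.

[3] I. Averbakh, O. Berman, and M. Leal. Improved complexity results for the robust mean absolute deviation problem on networks with linear vertex weights. Version of November 28, 2016.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[5] O. Berman and E.H. Kaplan. Equity maximizing facility location schemes. *Transportation Science* 24 (1990), 137–144.

[6] A. Charnes and W.W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly* 9 (1962), 181–186.

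[7] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42 (1995), 488–499.

[8] R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *Journal of the ACM* 34 (1987), 200–208.

[9] D.P. Dobkin and D.G. Kirkpatrick. Determining the separation of preprocessed polyhedra: A unified approach. *Proceedings of ICALP 1990*, LNCS 443, 400–413.

[10] T. Fujie, Y. Higashikawa, N. Katoh, J. Teruyama, and Y. Tokuni. Minmax regret 1-sink location problems on dynamic flow path networks with parametric weights. arXiv:2011.13569, 2020.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25 (2001), 569–590.

[12] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

[13] M.C. Lopez-de-los-Mozos, J. Puerto, and A.M. Rodriguez-Chia. Robust mean absolute deviation problems on networks with linear vertex weights. *Networks* 61 (2013), 76–85.

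[14] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30 (1983), 852–865.

[15] J.A. Mesa, J. Puerto, and A. Tamir. Improved algorithms for several network location problems with equality measures. *Discrete Applied Mathematics* 130 (2003), 437–448.

[16] F.P. Preparata. The medial axis of a simple polygon. *Proceedings of MFCS 1977*, LNCS 53, 443–450.

[17] M. Sharir and P.K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[18] E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arithmetica* 25 (1974), 213–224.
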